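\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{mathptmx}
\usepackage{tcolorbox}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\ism}{\pi^O_g}
\newcommand{\cism}{\pi^C_{g,h}}

\title{Minimal Exploration at Minimal Cost:\\ An Integral Test for Almost Sure Regret Guarantees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cowan and Katehakis showed that the pseudo-regret in the stochastic multi-armed bandit problem can be held to order $g(n)$, almost surely, for an arbitrarily slowly growing $g$. This paper strengthens that guarantee and finds its cost in expected regret. We require that the pseudo-regret due to each bandit eventually stay below $g(n)$ itself. For sub-logarithmic $g$, and under a Cram\'er condition on the best bandit, an expected regret of order $n\exp\{-\theta g+\theta\sqrt{vg}\,h(g)\}$ is compatible with this requirement if and only if $\int^\infty h(x)e^{-h(x)^2/2}\,dx/x<\infty$. Here $\theta$ and $v$ are explicit constants of the instance. When the integral converges, one policy meets the bound at all such instances. When it diverges, no policy meets it at any of them.

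We also find the order constant and the exact almost sure remainder of the $g$-Inflated Sample Mean policy with any number of optimal bandits, which had been left open, and we prove a sample-path optimality property of that policy.
\end{abstract}

\noindent{\bf Keywords:} Multi-armed Bandits, Almost Sure Regret, Inflated Sample Means, Integral Test, Ruin Probabilities

\section{Introduction and Summary}

A controller activates one of $K\ge2$ bandits in each period. The $k^{th}$ activation of bandit $i$ pays $X^i_k$. The rewards are independent, and those of bandit $i$ have an unknown distribution $F_i$ with mean $\mu_i$ and variance $\sigma_i^2$. We call $\{F_i\}$ an \emph{instance}. Unless a statement names a weaker assumption, each $F_i$ belongs to the class $\mathcal F$ of distributions with a finite absolute moment of some order greater than two.

Let $\bar X^i_k$ be the average of the first $k$ rewards of bandit $i$, and let $\mu^*=\max_i\mu_i$ and $\Delta_i=\mu^*-\mu_i$. Let $K^*$ be the number of optimal bandits; to avoid a trivial case, $K^*<K$. For an adaptive, possibly randomized, policy $\pi$, write $\pi(t)$ for the bandit activated at time $t$ and $T^i_\pi(n)$ for the number of activations of $i$ up to time $n$. The pseudo-regret and the expected regret are
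\begin{equation}\label{eq:regret}
\tilde R_\pi(n)=\sum_{i=1}^K\Delta_iT^i_\pi(n),\qquad R_\pi(n)=\E[\tilde R_\pi(n)].
\end{equation}

The main theorem of Cowan and Katehakis \cite[Theorem 1]{CK} says that for any sufficiently regular unbounded $g$, however slow, there is a policy with $\tilde R_\pi(n)=O(g(n))$ almost surely at every instance. They call such a policy \emph{$g$-good}. One of their examples is the $g$-Inflated Sample Mean ($g$-ISM) policy, which spends $(1+o(1))g(n)$ on each sub-optimal bandit when $K^*=1$. As they point out, a statement of this kind says nothing about how long the controller must wait for it to take effect. At time $n$ she may still be playing the wrong bandit almost exclusively. For slow $g$ it is this risk that determines $R_\pi(n)$, and their theorem gives no rate for it.

The main result of this paper, Theorem \ref{thm:main}, turns the existence theorem into an optimality theorem. We read $g(n)$ as a budget that each bandit must eventually respect, with no constant factor and no remainder. We construct a policy that respects the budget and satisfies
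\begin{equation}\label{eq:twoterm}
R_\pi(n)\le n\exp\Big\{-\theta g(n)+(\theta+o(1))\sqrt{2v\,g(n)\ln\ln g(n)}\Big\}
\end{equation}
at every instance that meets a Cram\'er condition. The policy does not know the constants $\theta$ and $v$. No policy that respects the budget improves either term at even one such instance. The theorem goes further than \eqref{eq:twoterm}, since it separates attainable from unattainable bounds by Kolmogorov's integral test.

The idea is as follows. An inflated sample mean falls below a level $\lambda$ exactly when the cumulative shortfall $\sum_{l\le k}(\lambda-X^i_l)$ exceeds $g$. For a sub-optimal bandit this is the first passage of a random walk with positive drift. For the optimal bandit it is a ruin event, whose probability is about $e^{-\theta g}$. To stay within the budget, a policy must give up on a bandit slightly earlier, by a margin that covers all but finitely many fluctuations of the walk. Each unit of margin multiplies the ruin probability by $e^\theta$. The lower bound shows that every policy, whatever its form, pays for such a margin.

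Section \ref{sec:main} states Theorem \ref{thm:main} and derives it from a construction (Theorems \ref{thm:constant} and \ref{thm:upper}) and a lower bound (Theorem \ref{thm:lower}). It also answers questions about the $g$-ISM policy raised in \cite{CK}. With several optimal bandits the order constant is $K-K^*$ (Theorem \ref{thm:constant}), the remainder obeys an exact law of the iterated logarithm (Theorem \ref{thm:lil}), and the allocation changes phase at $g(n)=\sqrt{n\ln\ln n}$ (Theorem \ref{thm:phase}). Section \ref{sec:comp} shows that the $g$-ISM policy is optimal along almost every sample path, up to $O(\ln g(n))$, among policies of comparable expected regret (Theorem \ref{thm:path}). Section \ref{sec:relax} discusses the hypotheses, and the appendices contain the proofs.

\section{Related Literature}

Robbins \cite{Robbins} used sparse forced sampling to make the average reward converge to $\mu^*$ almost surely. Lai and Robbins \cite{LR} and Burnetas and Katehakis \cite{BK} proved logarithmic lower bounds for policies whose expected regret is sub-polynomial at every instance. Ramdas \cite{Ramdas} has characterized the models in which those bounds are attained. Salomon, Audibert and El Alaoui \cite{SAE} showed that no logarithmic bound holds if the expected regret need only be $o(n)$. A policy that is $g$-good for a sub-logarithmic $g$ lies outside the Lai--Robbins theory in just this way.

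Cowan and Katehakis \cite{CK} proved that their $g$-Forcing policy has $\tilde R_\pi(n)/g(n)\to\sum_i\Delta_i$, and that the $g$-ISM policy has $\tilde R_\pi(n)/g(n)\to K-1$ when $K^*=1$. For $K^*=1$ and $g(n)=o(n^{2/3})$, they showed that the limit points of the $g$-ISM remainder, divided by $\sqrt{g(n)\ln\ln g(n)}$, lie in
\begin{equation}\label{eq:CK}
\Big[-3\sqrt2\sum_{i:\Delta_i>0}\frac{\sigma_i}{\sqrt{\Delta_i}},\ \ 2\sqrt2\sum_{i:\Delta_i>0}\frac{\sigma_i}{\sqrt{\Delta_i}}\Big].
\end{equation}
Fan and Glynn \cite{FGtyp} obtained strong laws and central limit theorems for UCB and Thompson sampling with a unique optimal bandit. They found that the fluctuations of a sub-optimal bandit's count come from its own rewards alone, and the same happens in Theorem \ref{thm:lil}.

The trade-off between exploration and the probability of a large regret was developed by Fan and Glynn \cite{FGfrag} and by Simchi-Levi, Zheng and Zhu \cite{SZZ1,SZZ2}, who also use inflation terms inversely proportional to the sample size. See also Panda and Agrawal \cite{PA}. The closest work to ours is that of Gupta, Sethi and Agrawal \cite{GSA}, who study an extension of the $g$-Forcing policy. They retain its almost sure limit, and they bound its expected regret for light-tailed rewards when $g(n)/\ln n\to\infty$. For slowly varying $g$ of this kind and two normal bandits, they find the leading term of the logarithm of the probability of linear regret, and show that it is optimal for the given expected regret. The quantitative results in these papers concern exploration of at least logarithmic order, and they identify the order or the leading term of an exponent. To our knowledge, the least expected regret under a sub-logarithmic almost sure budget has not been determined before, and the second term in \eqref{eq:twoterm} and the integral test have no earlier counterpart.

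Our methods draw on sequential analysis. The exponent $\theta$, the conjugate distribution and the likelihood ratio identity are those of Cram\'er, Lundberg and Wald; see Siegmund \cite{Siegmund}. Changing the distribution of one bandit to obtain a lower bound is the method of \cite{LR}, and lowering the optimal bandit in this way is the method of \cite{FGfrag}. Margins of iterated logarithm size go back to Darling and Robbins \cite{DR}. Theorem \ref{thm:path} is in the spirit of the Wald--Wolfowitz theorem \cite{WW}.

Besides textbook facts, such as the law of the iterated logarithm (LIL), we use two published results. For a positive non-decreasing $h$, put
\[
J(h)=\int_1^\infty h(x)\,e^{-h(x)^2/2}\,\frac{dx}{x},
\]
and let $M^i_k=\sum_{l\le k}(X^i_l-\mu_i)$.

\medskip\noindent{\bf Kolmogorov's test} (Feller \cite{Feller}; see also Bai \cite{Bai}). If $F_i\in\mathcal F$ and $\sigma_i>0$, then the probability that $M^i_k>\sigma_i\sqrt k\,h(k)$ for infinitely many $k$ is $0$ when $J(h)<\infty$, and $1$ when $J(h)=\infty$.

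\medskip\noindent{\bf Strassen's theorems} \cite{Strassen}. If the variances are finite, then on an enlarged probability space there are independent standard Brownian motions $B_i$ with $M^i_k=\sigma_iB_i(k)+o(\sqrt{k\ln\ln k})$ almost surely. As $x\to\infty$, the functions $s\mapsto(B_i(sx))_{i\le K}/\sqrt{2x\ln\ln x}$ are almost surely relatively compact in $C([0,1],\mathbb R^K)$. Their limit points are the absolutely continuous $f$ with $f(0)=0$ and $\int_0^1|f'|^2\le1$.

\section{Main Theorems}\label{sec:main}

Throughout, $g$ is positive, non-decreasing and unbounded, with $g(n+1)-g(n)\to0$. This includes every $g$ allowed in \cite{CK}. We call $g$ \emph{slow} if $n\,(g(n+1)-g(n))\to0$. Examples are $\sqrt{\ln n}$, $\ln\ln n$ and the higher iterated logarithms, for large $n$. Every non-decreasing unbounded function eventually exceeds some slow $g$.

\begin{definition}
A policy $\pi$ is {\rm strictly $g$-good} if at every instance, with probability one,
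\begin{equation}\label{eq:strict}
\Delta_iT^i_\pi(n)\le g(n)\quad\text{for all $i$ and all sufficiently large $n$.}
\end{equation}
\end{definition}

\noindent{\bf Remark 1:} A strictly $g$-good policy eventually has $\tilde R_\pi(n)\le(K-K^*)g(n)$, so it is $g$-good. For $K=2$, condition \eqref{eq:strict} says exactly that $\tilde R_\pi(n)\le g(n)$ eventually. The condition is easily met by exploring much less than $g$ allows. The problem is to meet it with the least expected regret.

\begin{definition}
Let $\mu_\circ$ be the largest sub-optimal mean. An instance is {\rm regular} if it has a unique optimal bandit $i^*$, and the function
\[
\Lambda(s)=\ln\E\big[e^{s(\mu_\circ-X^{i^*}_1)}\big]
\]
has a root $\theta>0$ and is finite in a neighborhood of that root. We then put $v=\Lambda''(\theta)/\Lambda'(\theta)$.
\end{definition}

Since $\Lambda$ is strictly convex and $\Lambda(0)=0$, the root is unique and $v>0$. A unique optimal bandit gives a regular instance whenever its moment generating function is finite everywhere and it can pay less than $\mu_\circ$. If it is normal with variance $\sigma^2$, and $\Delta=\mu^*-\mu_\circ$, then $\theta=2\Delta/\sigma^2$ and $v=\sigma^2/\Delta$.

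For a regular instance and a non-decreasing $h:(0,\infty)\to[2,\infty)$, define
\[
\Phi_h(n)=n\exp\Big\{-\theta g(n)+\theta\sqrt{v\,g(n)}\;h(g(n))\Big\}.
\]

\begin{theorem}\label{thm:main}
Let $g$ be slow, and let $h:(0,\infty)\to[2,\infty)$ be non-decreasing.

a) If $J(h)<\infty$, there is a strictly $g$-good policy $\pi$ such that $\tilde R_\pi(n)/g(n)\to K-K^*$ almost surely whenever the means are finite, and
\[
\lim_n\frac{R_\pi(n)}{\Phi_h(n)}=0\quad\text{at every regular instance.}
\]

b) If $J(h)=\infty$, then every strictly $g$-good policy $\pi$ has
\[
\limsup_n\frac{R_\pi(n)}{\Phi_h(n)}=\infty\quad\text{at every regular instance.}
\]
\end{theorem}

Part a) follows from Theorems \ref{thm:constant} and \ref{thm:upper}, and part b) is contained in Theorem \ref{thm:lower}.

\medskip\noindent{\bf Remark 2:} If $h(x)^2=2\ln\ln x+a\ln\ln\ln x$ for large $x$, then $J(h)<\infty$ exactly when $a>3$. In particular, every strictly $g$-good policy satisfies
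\[
\limsup_n\frac{\ln(R_\pi(n)/n)+\theta g(n)}{\sqrt{g(n)\ln\ln g(n)}}\ \ge\ \theta\sqrt{2v}
\]
at every regular instance, and a single policy attains equality at all of them.

\subsection{A Class of Corrected $g$-Index Policies}

A \emph{$g$-index} is a quantity of the form
\begin{equation}\label{eq:index}
u_i(t,k)=\bar X^i_k+\frac{y_i(t,k)}{k},\qquad g(t)-g(t)^{3/4}\le y_i(t,k)\le g(t),
\end{equation}
where $y_i(t,k)$ is a function of $t$ and $X^i_1,\dots,X^i_k$. The associated \emph{$g$-index policy} activates every bandit once. For $t\ge K$ it then chooses $\pi(t+1)$ to maximize the current index $u_i(t,T^i_\pi(t))$, with ties broken in any way. The choice $y_i(t,k)=g(t)$ gives the $g$-ISM policy $\ism$ of \cite{CK}.

\begin{theorem}\label{thm:constant}
If the means are finite, then every $g$-index policy $\pi$ satisfies
\[
\PP\Big(\lim_n\frac{\tilde R_\pi(n)}{g(n)}=K-K^*\Big)=1.
\]
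\end{theorem}

For $\pi=\ism$ this answers the question posed in \cite[Remark 2]{CK}. By \eqref{eq:regret}, the theorem is a consequence of the next proposition, which is proved in Appendix \ref{apx:A}. The proof does not need to know how the activations are divided among the optimal bandits.

\begin{proposition}\label{prop:count}
If the means are finite, then under a $g$-index policy $T^i_\pi(n)/g(n)\to1/\Delta_i$ almost surely, for each sub-optimal $i$.
\end{proposition}

Now let $J(h)<\infty$. Replacing $h(x)$ by $\min\{h(x),2+\ln(1+x)\}$ keeps $J(h)$ finite and does not increase $\Phi_h$. So in the construction we assume that $h(x)\le2+\ln(1+x)$. Let $\hat\sigma_{i,k}^2$ be the sample variance, with divisor $k$, of the clipped rewards
\[
\max\{-k^{1/50},\,\min\{X^i_l,\,k^{1/50}\}\},\qquad l=1,\dots,k.
\]

\begin{tcolorbox}[colback=blue!1,arc=1pt]
\textbf{Corrected $g$-ISM policy:} $\cism$ is the $g$-index policy with
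\begin{equation}\label{eq:policy}
y_i(t,k)=g(t)-\min\Big\{g(t)^{3/4},\ \ g(t)^{1/4}+\hat\sigma_{i,k}\sqrt k\,\Big(H_t-\frac1{H_t}\Big)\Big\},
\end{equation}
where $H_t=h(g(t)/2)$.
\end{tcolorbox}

The essential part of \eqref{eq:policy} is the margin $\hat\sigma_{i,k}\sqrt k\,H_t$, which covers the fluctuations of the bandit's reward sum. The clipping and the cap $g(t)^{3/4}$ keep a few extreme rewards from enlarging that margin too much. The particular exponents are chosen for convenience.

\begin{theorem}\label{thm:upper}
Let $g$ be slow and $J(h)<\infty$. Then $\cism$ is strictly $g$-good, and $R_{\cism}(n)=o(\Phi_h(n))$ at every regular instance.
\end{theorem}

This rests on two propositions, proved in Appendix \ref{apx:B}. In both, $g$ is slow and $J(h)<\infty$.

\begin{proposition}\label{prop:budget}
Let $\pi=\cism$ and let $i$ be sub-optimal. Almost surely, for all large $t$, the event $\pi(t+1)=i$ implies $\Delta_iT^i_\pi(t+1)\le g(t)$.
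\end{proposition}

\begin{proposition}\label{prop:regret}
At every regular instance,
\[
R_{\ism}(n)=O\big(g(n)^4\,ne^{-\theta g(n)}\big),\qquad
R_{\cism}(n)=O\big(g(n)^4e^{-\theta g(n)^{1/3}}\,\Phi_h(n)\big).
\]
\end{proposition}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
By Proposition \ref{prop:count}, the time of the last activation of a sub-optimal bandit up to time $n$ tends to infinity with $n$. Applying Proposition \ref{prop:budget} to that activation gives \eqref{eq:strict}. The bound on the expected regret follows from Proposition \ref{prop:regret}, because $x^4e^{-\theta x^{1/3}}\to0$.
\end{proof}

\subsection{A Lower Bound for All Policies}\label{sec:lower}

\begin{theorem}\label{thm:lower}
Let $\pi$ be strictly $g$-good. At every regular instance:

a) for each constant $a$, we have $R_\pi(n)\ge n\exp\{-\theta g(n)+a\sqrt{g(n)}\}$ for all large $n$;

b) if $J(h)=\infty$, then $\limsup_nR_\pi(n)/\Phi_h(n)=\infty$.
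\end{theorem}

Part a) shows that the leading term of \eqref{eq:twoterm} is exact at all large times. To prove the theorem, we pair a regular instance with its \emph{conjugate} instance, in which $F_{i^*}$ is replaced by
\[
e^{\theta(\mu_\circ-x)}F_{i^*}(dx).
\]
This is a probability distribution whose moment generating function is finite near zero, so it belongs to $\mathcal F$. In the conjugate instance the best mean is $\mu_\circ$. Bandit $i^*$ is sub-optimal there, with discrepancy $\Delta_c=\Lambda'(\theta)$ and variance $\sigma_c^2=\Lambda''(\theta)=v\Delta_c$. We write $\QQ$ for probability in the conjugate instance, and put
\[
S_k=\sum_{l\le k}(\mu_\circ-X^{i^*}_l),\qquad\tau(y)=\min\{k\ge0:S_k>y\},\qquad n_j=\min\{n:g(n)\ge j\}.
\]
The next proposition converts a bound on the expected regret at one instance into a sample-path bound at the other. It is proved, together with Theorem \ref{thm:lower}, in Appendix \ref{apx:C}.

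\begin{proposition}\label{prop:lower}
Let $\pi$ be any policy and $f$ any real function. If $R_\pi(n)=O(ne^{-\theta f(n)})$ at a regular instance, then $\QQ$-almost surely, for all large $j$,
\[
T^{i^*}_\pi(n_j)\ \ge\ \min\big\{\tau\big(f(n_j)-2\theta^{-1}\ln j\big),\ n_j/2\big\}.
\]
\end{proposition}

\subsection{Exact Asymptotics of the $g$-ISM Policy}

Without the correction, the budget is overrun, and the amount can be found exactly. Let
\[
V=\sum_{i:\Delta_i>0}\frac{\sigma_i^2}{\Delta_i},\qquad D(n)=\frac{\tilde R_{\ism}(n)-(K-K^*)g(n)}{\sqrt{g(n)\ln\ln g(n)}}.
\]

\begin{theorem}\label{thm:lil}
Suppose that the variances are finite. Almost surely:

a) $\limsup_nD(n)\le\sqrt{2V}$;

b) if $g(n)=o(n^{2/3})$ and $g(n)/n$ is eventually non-increasing, then
\[
\limsup_nD(n)=\sqrt{2V},\qquad\liminf_nD(n)=-\sqrt{2V}.
\]
\end{theorem}

The monotonicity condition holds when $g$ is concave or slow. Thus Theorem \ref{thm:lil} replaces the bounds \eqref{eq:CK} by exact constants and allows $K^*>1$. Part a) also removes the condition $g(n)=o(n/\ln\ln n)$ from the upper bound in \cite[Theorem 5]{CK}.

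On the basis of simulations and a heuristic argument, \cite[Remark 2]{CK} suggests that the division of time among optimal bandits changes character at $g(n)=\sqrt{n\ln\ln n}$. This is true in the following almost sure sense.

\begin{theorem}\label{thm:phase}
Suppose that $K^*\ge2$, that the variances are finite, and that the optimal bandits have positive variances. Almost surely:

a) if $g(n)/\sqrt{n\ln\ln n}\to\infty$, then $T^j_{\ism}(n)/n\to1/K^*$ for each optimal $j$;

b) if $g(n)/\sqrt{n\ln\ln n}\to0$, then $\limsup_n\max_jT^j_{\ism}(n)/n=1$.
\end{theorem}

Both theorems are proved in Appendix \ref{apx:D}.

\section{Comparison between Policies}\label{sec:comp}

Let $g$ be slow. The policies $\ism$ and $\cism$ have the same order constant, $K-K^*$. The first has the smaller expected regret: by Proposition \ref{prop:regret} and Theorem \ref{thm:lower}a), at a regular instance it eventually beats every strictly $g$-good policy by a factor larger than $e^{a\sqrt{g(n)}}$, for any $a$. In exchange, it exceeds the budget infinitely often whenever $V>0$. The second policy keeps to the budget, at the least cost that Theorem \ref{thm:main} permits.

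One may ask whether some other policy could keep the expected regret of $\ism$ and have a smaller remainder. The next theorem, proved in Appendix \ref{apx:D}, rules this out on almost every sample path. The two policies in it are run on the same rewards $\{X^i_k\}$.

\begin{theorem}\label{thm:path}
Let $g$ be slow. Let $\pi$ be any policy such that, at each regular instance, $R_\pi(n)=O(g(n)^pR_{\ism}(n))$ for some $p\ge0$. Consider any instance and any sub-optimal bandit $i$ with $\PP(X^i_1>\mu^*)>0$ and $\E[e^{sX^i_1}]<\infty$ for all real $s$. Then, almost surely,
\[
T^i_\pi(n)\ \ge\ T^i_{\ism}(n)-O(\ln g(n)).
\]
\end{theorem}

If all the sub-optimal bandits meet these conditions, as normal bandits do, then $\tilde R_\pi(n)\ge\tilde R_{\ism}(n)-O(\ln g(n))$ almost surely. So the upward excursions of size $\sqrt{2Vg(n)\ln\ln g(n)}$ in Theorem \ref{thm:lil} are shared by every policy of comparable expected regret.

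\section{Relaxing Assumptions}\label{sec:relax}

The proof of Theorem \ref{thm:constant} is deterministic once $\bar X^i_k\to\mu_i$ for every $i$. It therefore covers the dependent and non-stationary rewards considered in \cite[Section 5]{CK}.

Theorem \ref{thm:lower} uses \eqref{eq:strict} only at the conjugate instance. It therefore applies to a controller who is told that the instance is one of these two. In particular, it applies within any model closed under exponential tilting, such as the normal, Bernoulli and Poisson models. Knowing such a model does not change the integral test.

The proof of Theorem \ref{thm:upper} uses slowness only through $g(n)=O(\ln n)$ and \eqref{eq:slow} below. Hence Theorem \ref{thm:main} also holds for $g(n)=\ln(n+1)$, at the regular instances with $\theta<1$.

Three cases of the expected regret problem are not settled here: several optimal bandits, an optimal bandit that fails the Cram\'er condition, and, for $K\ge3$, a budget placed only on the sum $\tilde R_\pi(n)$ and not on each of its terms.

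\appendix

\section{Proof of Proposition \ref{prop:count}}\label{apx:A}

In the appendices, $A$ and $c$ denote positive finite constants that may change from line to line. They may depend on the instance and the policy and, in almost sure statements, on the sample path. We write $T^i$ for $T^i_\pi$ when the policy is clear.

Let $S^i_k(\lambda)=\sum_{l\le k}(\lambda-X^i_l)$. For any $g$-index,
\begin{equation}\label{eq:equiv}
u_i(t,k)<\lambda\quad\Longleftrightarrow\quad S^i_k(\lambda)>y_i(t,k).
\end{equation}
Fix an optimal bandit $i^*$. For $\lambda<\mu^*$, let $N(\lambda)$ be the least integer $t_0\ge K$ such that $u_{i^*}(t,k)\ge\lambda$ for all $t\ge t_0$ and all $k\ge1$. It depends only on the rewards of $i^*$. It is almost surely finite, because $\sup_kS^{i^*}_k(\lambda)<\infty$ by the strong law, while $g(t)-g(t)^{3/4}\to\infty$.

\begin{lemma}\label{lem:det}
The following hold for a $g$-index policy, on every sample path.

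a) Let $\lambda<\mu^*$ and $i\ne i^*$. If $k\ge\min\{n,N(\lambda)\}$ and $S^i_k(\lambda)>g(n)$, then $T^i(n)\le k$.

b) Let $\lambda$ be any level. Suppose that $u_j(t,k)<\lambda$ for all $j$, all $t\le n$ and all $k>m$. Then there are at most $Km$ times $t\in[K,n)$ at which some current index is at least $\lambda$.
\end{lemma}

\begin{proof}
a) Otherwise there is a $t<n$ with $T^i(t)=k$ and $\pi(t+1)=i$. Then $k\le t<n$, so $t\ge k\ge N(\lambda)$. By \eqref{eq:equiv}, $u_i(t,k)<\lambda\le u_{i^*}(t,T^{i^*}(t))$, which contradicts $\pi(t+1)=i$.

b) At such a time, the bandit $j=\pi(t+1)$ has $1\le T^j(t)\le m$. Each pair $(j,T^j(t))$ arises in this way at most once.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:count}]
We work on the event that $S^j_k(\lambda)/k\to\lambda-\mu_j$ for all $j$ and $\lambda$.

Let $\mu_i<\lambda<\mu^*$ and $\epsilon>0$. For large $n$, the integer $k=\lceil(1+\epsilon)g(n)/(\lambda-\mu_i)\rceil$ satisfies the conditions of Lemma \ref{lem:det}a). Letting $\epsilon\downarrow0$ and $\lambda\uparrow\mu^*$ gives $\limsup_nT^i(n)/g(n)\le1/\Delta_i$.

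Now let $\lambda>\mu^*$. For large $n$, we have $S^j_k(\lambda)>g(n)$ for all $j$ and all $k>2g(n)/(\lambda-\mu^*)$. By Lemma \ref{lem:det}b), there is a time $t<n$ with $n-t=O(g(n))$ at which all current indices are below $\lambda$. Since $g(n)=o(n)$ and the increments of $g$ tend to zero, $g(t)\sim g(n)$. By \eqref{eq:index} and \eqref{eq:equiv},
\[
S^i_{T^i(t)}(\lambda)>g(t)-g(t)^{3/4}=(1-o(1))g(n).
\]
This forces $T^i(t)\to\infty$ as $n\to\infty$, and therefore $T^i(n)\ge T^i(t)\ge(1-o(1))g(n)/(\lambda-\mu_i)$. Let $\lambda\downarrow\mu^*$.
\end{proof}

\section{Proofs of Propositions \ref{prop:budget}, \ref{prop:regret}}\label{apx:B}

If $g$ is slow, then $g(n)=o(\ln n)$. Also, for each $\theta>0$, the sequence $t^{1/2}e^{-\theta g(t)}$ is eventually increasing. Consequently,
\begin{equation}\label{eq:slow}
\sum_{t\le n}e^{-\theta g(t)}=O\big(ne^{-\theta g(n)}\big).
\end{equation}

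\begin{lemma}\label{lem:act}
Let the variances be finite, let $\pi$ be a $g$-index policy, and let $i$ be sub-optimal. Almost surely, for all large $t$, if $\pi(t+1)=i$ and $k=T^i(t)$, then
\[
\Delta_ik-M^i_k=S^i_k(\mu^*)\le y_i(t,k)+A\,g(t)\sqrt{\ln\ln t/t}.
\]
For slow $g$, the last term is eventually less than $1$.
\end{lemma}

\begin{proof}
By Proposition \ref{prop:count}, at all large times $t$ some optimal bandit has at least $t/(2K)$ activations. Its inflation term is non-negative, so by the LIL its index is at least $\mu^*-A\sqrt{\ln\ln t/t}$. If $\pi(t+1)=i$, then $u_i(t,k)$ obeys the same lower bound. Multiply by $k$, which is $O(g(t))$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:budget}]
Let $k=T^i(t)$, so that $k\sim g(t)/\Delta_i$. By Lemma \ref{lem:act}, it suffices to show that, for large $t$, both entries of the minimum in \eqref{eq:policy} are at least $M^i_k+\Delta_i+1$. For the first entry this follows from the LIL. For the second, since $g(t)^{1/4}\to\infty$, it is enough to show that
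\begin{equation}\label{eq:margin}
M^i_k\le\hat\sigma_{i,k}\sqrt k\,(H_t-1/H_t).
\end{equation}
This is trivial if $\sigma_i=0$, so let $\sigma_i>0$.

The function $h_1(x)=h(\Delta_ix/4)-2/h(\Delta_ix/4)$ is positive and non-decreasing. It has $J(h_1)<\infty$, because $(h-2/h)^2\ge h^2-4$. For large $t$ we have $\Delta_ik/4\le g(t)/2$. So Kolmogorov's test gives, for large $t$,
\begin{equation}\label{eq:margin2}
M^i_k\le\sigma_i\sqrt k\,h_1(k)\le\sigma_i\sqrt k\,(H_t-2/H_t).
\end{equation}

Suppose that $\E|X^i_1|^p<\infty$, where $p>2$. Clipping at $\pm k^{1/50}$ changes the first two moments by $O(k^{-(p-2)/50})$. By Hoeffding's inequality and the Borel--Cantelli lemma, the first two sample moments of the clipped rewards are eventually within $k^{-1/4}$ of their expectations. Hence $\hat\sigma_{i,k}=\sigma_i+O(k^{-\eta})$ for some $\eta>0$. As $H_t=O(\ln k)$, we eventually have $|\hat\sigma_{i,k}-\sigma_i|H_t\le\sigma_i/H_t$. Together with \eqref{eq:margin2}, this proves \eqref{eq:margin}.
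\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:regret}]
Let $\pi$ be either policy. Take $n$ so large that $\lambda_n=\mu_\circ+g(n)^{-2}<\mu^*$, and put $\rho_n=\min\{n,N(\lambda_n)\}$.

\medskip\noindent\emph{Step 1: reduction to the optimal bandit.} We claim that
\begin{equation}\label{eq:reduce}
R_\pi(n)\le A\,g(n)^4\,\E[\rho_n]=A\,g(n)^4\sum_{t=0}^{n-1}\PP(N(\lambda_n)>t).
\end{equation}
Fix $i\ne i^*$. The variables $\xi_l=\lambda_n-X^i_l$ have mean at least $g(n)^{-2}$, and second moment at most some $A_1$ that does not depend on $n$. Let $L=A_1g(n)^2$. Since $(\xi-L)^+\le\xi^2/(4L)$, the variables $\min\{\xi_l,L\}$ have mean at least $g(n)^{-2}/2$.

Let $\rho'$ be the first $k\ge\rho_n$ with $\sum_{l\le k}\min\{\xi_l,L\}>g(n)$. By Lemma \ref{lem:det}a), $T^i(n)\le\rho'$. Up to and including time $\rho'$, the truncated sum is at most $g(n)+L+L\rho_n$. The variable $\rho_n$ is independent of the rewards of $i$. Wald's identity, applied at $\min\{\rho',m\}$ with $m\to\infty$, gives
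\[
\E[\rho']\le2g(n)^2\big(g(n)+L+L\,\E[\rho_n]\big).
\]
Since $\rho_n\ge1$, this proves \eqref{eq:reduce}.

\medskip\noindent\emph{Step 2: a ruin problem.} Let $t_1\le t\le n$, where $t_1\ge K$ is a large constant, and put $x=g(t)$ and $H=h(x)$. All bounds below are uniform in $n\ge t$. For $\ism$, let $m_k=0$. For $\cism$, let
\[
m_k=\min\big\{2x^{3/4},\ 2x^{1/4}+\hat\sigma_{i^*,k}\sqrt k\,(H-1/H)\big\}.
\]
In both cases $y_{i^*}(t',k)\ge x-m_k$ for all $t'\ge t$. This is clear for $\ism$. For $\cism$, if $g(t')\le2x$ it follows from $H_{t'}\le H$, and if $g(t')>2x$ it follows from $y_{i^*}(t',k)\ge g(t')/2$. By \eqref{eq:equiv}, the event $N(\lambda_n)>t$ therefore implies that the stopping time
\[
\nu=\inf\{k\ge1:S^{i^*}_k(\lambda_n)>x-m_k\}
\]
is finite.

Recall $S_k$ and $\QQ$ from Section \ref{sec:lower}. We have $S_k\le S^{i^*}_k(\lambda_n)\le S_k+kx^{-2}$, and
\[
\PP(\nu=k)=\E_\QQ\big[e^{-\theta S_k};\,\nu=k\big].
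\]
If $\nu=k\le x^2$, then $S_k>x-m_k-1$. If $\nu=k>x^2$, then $S_k+kx^{-2}>0$. Under $\PP$, this last event has probability at most $\exp\{k\Lambda(\theta/2)+k\theta x^{-2}/2\}\le e^{-ck}$, since $\Lambda(\theta/2)<0$. Under $\QQ$ the time $\nu$ is almost surely finite, and $m_\nu\ge0$. Thus
\begin{equation}\label{eq:ruin}
\PP(N(\lambda_n)>t)\le e^{\theta-\theta x}\,\E_\QQ[e^{\theta m_\nu}]+Ae^{-cx^2}\le Ae^{-\theta x}\,\E_\QQ[e^{\theta m_\nu}].
\end{equation}
For $\ism$ the expectation equals $1$, and \eqref{eq:slow}, \eqref{eq:reduce} and \eqref{eq:ruin} give the first assertion.

\medskip\noindent\emph{Step 3: the size of the margin.} Let $\pi=\cism$ and $k_x=\lceil(x+x^{9/10})/\Delta_c\rceil$. Under $\QQ$, the increments of $S_k$ have mean $\Delta_c$ and a moment generating function that is finite near zero. Chernoff's bound gives
\[
\QQ(\nu>k_x)\le\QQ(S_{k_x}\le x)\le e^{-cx^{4/5}}.
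\]

Let $\mu_c=\mu_\circ-\Delta_c$ be the mean of bandit $i^*$ under $\QQ$. A sample variance is at most the mean squared deviation from any fixed point, and clipping does not increase distances. Taking the clipped value of $\mu_c$ as that point, we obtain, for all $k\le k_x$,
\[
k\,\hat\sigma_{i^*,k}^2\le U:=\sum_{l\le k_x}\min\big\{(X^{i^*}_l-\mu_c)^2,\ 4k_x^{1/25}\big\}.
\]
By Hoeffding's inequality, $\QQ(U>k_x\sigma_c^2+k_x^{49/50})\le\exp\{-k_x^{22/25}/8\}$.

Hence, outside an event of $\QQ$-probability at most $2e^{-cx^{4/5}}$, we have $\hat\sigma_{i^*,\nu}\sqrt\nu\le\sqrt{vx}+Ax^{12/25}$. Since $H=O(\ln x)$, it follows that, outside this event,
\[
m_\nu\le2x^{1/4}+\big(\sqrt{vx}+Ax^{12/25}\big)\Big(H-\frac1H\Big)\le w(x):=\sqrt{vx}\,h(x)-x^{1/3}.
\]
The exceptional event contributes at most $2\exp\{2\theta x^{3/4}-cx^{4/5}\}\le1$ to $\E_\QQ[e^{\theta m_\nu}]$. For large $x$, the function $w$ is positive and non-decreasing. So \eqref{eq:ruin} gives
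\[
\PP(N(\lambda_n)>t)\le Ae^{-\theta g(t)}e^{\theta w(g(n))},\qquad t_1\le t\le n.
\]
Insert this in \eqref{eq:reduce} and apply \eqref{eq:slow}. The terms with $t<t_1$ add at most $t_1$ to the sum, which is absorbed in the constant. This gives the second assertion.
\end{proof}

\section{Proofs of Proposition \ref{prop:lower} and Theorem \ref{thm:lower}}\label{apx:C}

Write $T(n)=T^{i^*}_\pi(n)$. Let $\mathcal G_k$ be generated by the first $k$ rewards of $i^*$, all rewards of the other bandits, and the randomization of the policy. The events $\{T(n)=k\}$ and $\{T(n)\le k\}$ belong to $\mathcal G_k$, as one sees by running the policy until it asks for reward $k+1$ of $i^*$. On $\mathcal G_k$ we have $d\QQ/d\PP=e^{\theta S_k}$. At the regular instance,
\begin{equation}\label{eq:loss}
\tilde R_\pi(n)\ge(\mu^*-\mu_\circ)(n-T(n)).
\end{equation}

\begin{proof}[Proof of Proposition \ref{prop:lower}]
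Let $z_j=f(n_j)-2\theta^{-1}\ln j$, and let $E_j$ be the event that $T(n_j)<\min\{\tau(z_j),n_j/2\}$. The event $E_j\cap\{T(n_j)=k\}$ belongs to $\mathcal G_k$, and $S_k\le z_j$ on it. Summing over $k$, and using \eqref{eq:loss} with Markov's inequality, we get
\[
\QQ(E_j)\le e^{\theta z_j}\,\PP\big(T(n_j)<n_j/2\big)\le e^{\theta z_j}\,\frac{2R_\pi(n_j)}{(\mu^*-\mu_\circ)\,n_j}=O(j^{-2}).
\]
The Borel--Cantelli lemma completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
a) Fix $b>0$. Let $k=\lfloor g(n)/\Delta_c\rfloor$ and
\[
E=\{T(n)\le k\}\cap\{S_k\le g(n)-b\sqrt{g(n)}\}\in\mathcal G_k.
\]
Under $\QQ$, the probability of the first event tends to $1$ by \eqref{eq:strict}. That of the second tends to a positive limit by the central limit theorem. So, for large $n$,
\[
\PP(E)=\E_\QQ[e^{-\theta S_k};E]\ge c\exp\{-\theta g(n)+\theta b\sqrt{g(n)}\}.
\]
Now use \eqref{eq:loss} and $k=o(n)$, and choose $b$ with $\theta b>a$.

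b) Suppose instead that $R_\pi(n)=O(\Phi_h(n))$. Apply Proposition \ref{prop:lower} with $f=g-\sqrt{vg}\,h(g)$, and let $z_j$ be as above. The statements that follow hold $\QQ$-almost surely.

Put $x_j=g(n_j)$, so that $j\le x_j<j+1$ for large $j$. By \eqref{eq:strict}, eventually $T(n_j)\le x_j/\Delta_c<n_j/2$. The proposition then gives $\tau(z_j)\le x_j/\Delta_c$ for all large $j$. Given a large $k$, take $j=\lfloor k\Delta_c\rfloor-1$, so that $k\Delta_c-2\le x_j\le k\Delta_c$. Then $\tau(z_j)\le k$. Since $v\Delta_c=\sigma_c^2$, this yields
\begin{equation}\label{eq:max}
\max_{0\le l\le k}S_l>z_j\ge k\Delta_c-\sigma_c\sqrt k\,h(k\Delta_c)-O(\ln k).
\end{equation}

Under $\QQ$, the sequence $e^{-\theta S_k}$ is a martingale of mean one. Reversing the first $k$ increments and applying Doob's inequality gives $\QQ(\max_{l\le k}S_l-S_k>y)\le e^{-\theta y}$. By the Borel--Cantelli lemma, $\max_{l\le k}S_l\le S_k+O(\ln k)$. So \eqref{eq:max} shows that the centered reward sums $M_k=k\Delta_c-S_k$ satisfy
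\[
M_k\le\sigma_c\sqrt k\,h(k\Delta_c)+O(\ln k).
\]

Let $h_2(x)=h(\Delta_cx)+1/h(\Delta_cx)$. Then $M_k\le\sigma_c\sqrt k\,h_2(k)$ for all large $k$. Indeed, where $h(k\Delta_c)\le k^{1/4}$ this follows from the last display, and elsewhere it follows from the LIL. But $h_2$ is non-decreasing, and $J(h_2)=\infty$ because $(h+1/h)^2\le h^2+3$. This contradicts Kolmogorov's test.
\end{proof}

\section{Proofs of Theorems \ref{thm:lil}, \ref{thm:phase}, \ref{thm:path}}\label{apx:D}

In this appendix, $T^i$ and $u_i$ refer to the policy $\ism$.

\begin{proof}[Proof of Theorem \ref{thm:lil}]
Write $\gamma=g(n)$ and $r(n)=\sqrt{\gamma\ln\ln\gamma}$, and let $i$ be sub-optimal. Relative compactness in Strassen's theorem implies equicontinuity. Hence, almost surely,
\begin{equation}\label{eq:BM}
M^i_k=\sigma_iB_i(\gamma/\Delta_i)+o(r(n))\quad\text{whenever }k=k(n)\sim\gamma/\Delta_i.
\end{equation}
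The process $W(x)=\sum_{i:\Delta_i>0}\sigma_iB_i(x/\Delta_i)$ is a Brownian motion with variance $V$ per unit time. Since $g(n+1)/g(n)\to1$, the LIL and the same equicontinuity show that $W(g(n))/r(n)$ has upper and lower limits $\pm\sqrt{2V}$.

a) Apply Lemma \ref{lem:act} to the last activation of $i$ up to time $n$, which occurs at some time $t+1$ that tends to infinity with $n$. The error term of the lemma is $o(r(t))$. This is clear where $g(t)\le\sqrt t$. Elsewhere $\ln\ln g(t)\sim\ln\ln t$, and it follows from $g(t)=o(t)$. By Proposition \ref{prop:count} and \eqref{eq:BM},
\begin{equation}\label{eq:up}
\Delta_iT^i(n)\le\gamma+\sigma_iB_i(\gamma/\Delta_i)+o(r(n)).
\end{equation}
Summing over $i$ proves a).

b) It suffices to prove the reverse of \eqref{eq:up}. By the LIL, $|M^j_k|\le Ak^{3/5}$ for all $j$ and $k$. Let $n$ be large and $\lambda=\mu^*+\gamma^{-1/2}$. For all $j$, all $t\le n$ and all $k>2\gamma^{3/2}$,
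\[
u_j(t,k)\le\mu^*+Ak^{-2/5}+\gamma/k<\lambda.
\]
As $\gamma^{3/2}=o(n)$, Lemma \ref{lem:det}b) gives a time $t_0\in[n/4,n/2]$ at which all current indices are below $\lambda$. For an optimal $j$ and $k=T^j(t_0)$, this and the monotonicity of $g(n)/n$ give
\[
\gamma/4\le g(t_0)<k\gamma^{-1/2}+Ak^{3/5},
\]
which forces $k\ge\gamma^{3/2}/8$. So throughout $[n/2,n]$, the current index of every optimal bandit is at most $\mu^*+9\gamma^{-1/2}$.

There are only $O(\gamma)$ sub-optimal activations up to time $n$. Hence an optimal bandit is activated at some time $t+1\le n$ with $n-t=O(\gamma)$. At that time, $g(t)\ge\gamma t/n=\gamma-o(\sqrt\gamma)$. Moreover $u_i(t,k)\le\mu^*+9\gamma^{-1/2}$, where now $k=T^i(t)\sim\gamma/\Delta_i$. Multiplying by $k$, we get
\[
\Delta_iT^i(n)\ge\Delta_ik\ge g(t)+M^i_k-9k\gamma^{-1/2}\ge\gamma+M^i_k-O(\sqrt\gamma).
\]
By \eqref{eq:BM}, this is the reverse of \eqref{eq:up}. Thus $D(n)=W(g(n))/r(n)+o(1)$.
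\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:phase}]
By Proposition \ref{prop:count}, the optimal bandits together receive $n-o(n)$ of the first $n$ activations.

a) For optimal $j$, the LIL gives $\max_{k\le t}|M^j_k|=o(g(t))$. So $u_j(t,k)-\mu^*=(1+o(1))g(t)/k$, uniformly in $k\le t$. Fix $\epsilon>0$. At a large time $t$, an optimal $j$ can then be activated only if $T^j(t)\le(1+\epsilon)T^{j'}(t)$ for every optimal $j'$. It follows that $T^j(n)\le(1+\epsilon)T^{j'}(n)+O(1)$ for all optimal $j,j'$, which proves a).

b) For the optimal bandits, choose distinct numbers $a_j$ with $\sum_ja_j^2/\sigma_j^2\le1$. By Strassen's theorems, there is almost surely a sequence of integers $n\to\infty$ along which
\[
M^j_k=\big(a_jk/n+o(1)\big)\sqrt{2n\ln\ln n},
\]
uniformly in $k\le n$ and optimal $j$. Fix $\eta\in(0,1)$ and let $\delta=\eta^{K+1}$. Along this sequence,
\[
u_j(t,k)=\mu^*+(a_j+o(1))\sqrt{2\ln\ln n/n},
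\]
uniformly in $t\le n$ and $\delta n\le k\le n$.

Let $I(t)$ be the set of optimal bandits with $T^j(t)\ge\delta n$. For large $n$ in the sequence and $t\le n$, the only member of $I(t)$ that can be activated next is the one with the largest $a_j$. The set $I(t)$ changes at most $K$ times. It is therefore constant on one of the intervals $(\eta^{m+1}n,\eta^mn]$, $m=0,\dots,K$. At the time $t=\lfloor\eta^mn\rfloor$, all optimal bandits but at most one have at most $\eta^{m+1}n+1$ activations. Hence $\max_jT^j(t)/t\ge1-K\eta-o(1)$. Let $\eta\downarrow0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:path}]
The convex function $s\mapsto\E[e^{s(X^i_1-\mu^*)}]$ equals $1$ at zero, has negative slope there, and tends to infinity. So it equals $1$ at some $\theta>0$, where its slope is positive. Replace $F_i$ by $e^{\theta(x-\mu^*)}F_i(dx)$. The new instance is regular, with optimal bandit $i$, largest sub-optimal mean $\mu^*$, and exponent $\theta$. Its conjugate is the given instance, and the associated walk is $S_k=S^i_k(\mu^*)$.

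At the new instance, Proposition \ref{prop:regret} and the hypothesis give $R_\pi(n)=O(g(n)^{p+4}ne^{-\theta g(n)})$. Apply Proposition \ref{prop:lower} with $f=g-(p+4)\theta^{-1}\ln g$, and put $j=\lfloor g(n)\rfloor$. Note that $n\ge n_j$, that $n_j/j\to\infty$, and that $\tau(y)\sim y/\Delta_i$ by the strong law. So there is a constant $A_1$ such that, almost surely in the given instance,
\[
T^i_\pi(n)\ge T^i_\pi(n_j)\ge k:=\tau(j-A_1\ln j)\quad\text{for all large }n.
\]

Chernoff's bound gives $\PP(S_m<\Delta_im/2)\le e^{-cm}$. By the Borel--Cantelli lemma, there is a constant $A_2$ such that, almost surely, for all large $l$,
\[
S_{l+m}-S_l\ge\Delta_im/2\quad\text{for all }m\ge A_2\ln l.
\]
Take $l=k\sim j/\Delta_i$ and $m=\lceil A_3\ln j\rceil$, with $A_3$ a sufficiently large constant. Then $S_{k+m}>j+2>g(n)+1$. By Lemma \ref{lem:act}, for large $n$ the policy $\ism$ cannot activate $i$ at a time $t+1\le n$ with $T^i_{\ism}(t)=k+m$. Therefore
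\[
T^i_{\ism}(n)\le k+m\le T^i_\pi(n)+O(\ln g(n)).\qedhere
\]
\end{proof}

\end{document}
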